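Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# Minimax Volatility Estimation under Noise and Randomly Timed Outliers with Application to Geometric Brownian Motion

**ABSTRACT**

A diffusion is observed at $n$ equispaced times on $[0,1]$ with i.i.d. noise of size $\nu\le1$. Independently, with probability $\varepsilon$ bounded away from $1/2$ from below, each observation is replaced by an arbitrary value. For bounded coefficients, mean-square $1/2$-Hölder volatility, a bounded expected number of jumps and noise with some finite moment, we prove that the minimax rate for the integrated variance is
$$\sqrt{(n^{-1/2}+\nu)(n^{-1/2}+\varepsilon)}.$$
A linear-time estimator attains it, given upper bounds on $\varepsilon$ and $\nu$, without a warmstart. Thus a fixed fraction of outliers alone permits the rate $n^{-1/4}$, while outliers and noise together make consistent estimation impossible. For geometric Brownian motion with Gaussian noise and non-anticipating outliers, we also find the exact asymptotic minimax probability of over- or underestimation when $\varepsilon\nu\to0$ and $\varepsilon^2\nu\sqrt n/\log n\to\infty$.

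**KEYWORDS**

Huber contamination; integrated variance; measurement noise; minimax rate; least favorable distribution; minimum density power divergence estimator

## 1. Introduction

Robust methods for independent data are often applied to a time series through its increments. Anum and Pokojovy (2023) calibrated a geometric Brownian motion (GBM) to monthly case counts with anomalous peaks in this way. They fitted the minimum density power divergence (MDPD) estimator of Basu et al. (1998) to the log-differences and compared it with a competitor of equal breakdown point. They also stressed that an estimator should be computable without a robust warmstart. Their example raises a basic question: how accurately can *any* method recover the volatility when a fraction of the recorded levels is wrong?

For independent Gaussian data, the answer is well known. Under the contamination model of Huber (1964), the minimax error for location or scale has order $n^{-1/2}+\varepsilon$ (Chen et al., 2018). A time series is different, because a false level spoils two adjacent increments in opposite directions. The natural model here is replacement at random times (Martin and Yohai, 1986). Chen et al. (2022) studied it, with adversarial replacement values, for Kalman filtering with known parameters.

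Divergence-based estimators for diffusions were developed by Lee and Song (2013), among others. Eguchi and Masuda (2025) proved root-$n$ asymptotics for such volatility estimators when the number of spikes stays finite, a setting also considered by Christensen et al. (2014). Nakagawa and Shimizu (2026) examined influence functions and simulated additive and replacement outliers.

A separate literature treats measurement noise. There the optimal rate is $n^{-1/4}$ (Gloter and Jacod, 2001; Reiß, 2011), and it is attained by multiscale and pre-averaging estimators (Zhang, 2006; Jacod et al., 2009). The methods closest to ours are those of Mykland and Zhang (2016), who used M-estimators in place of local averages, and Donker van Heel and Shephard (2026), who applied robust filters to very heavy-tailed trade data. To our knowledge, the minimax rate under a non-vanishing fraction of arbitrary outliers has not been determined, with or without noise.

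We determine this rate under assumptions (A1)–(A3) below. The outlier fraction and the noise level enter it symmetrically. When both are fixed, the error has a floor of order $\sqrt{\varepsilon\nu}$, which exists even for a GBM with known Gaussian noise. In a regime where this floor dominates, we obtain the exact constant for a GBM with non-anticipating outliers, under the criterion of Huber (1968). The least favorable contamination is built from Brownian motion conditioned to stay in a strip.

Section 2 introduces the model and the lower bound. Section 3 presents an estimator attaining that bound. Section 4 gives the exact result for the GBM, and Section 5 compares the different regimes. All proofs appear in Supplemental Section S1.

## 2. Theoretical Limits under Contamination

Fix $K\ge2$ and $\bar\varepsilon\in(0,1/2)$, and let $0\le\varepsilon\le\bar\varepsilon$ and $0\le\nu\le1$. The constants $c,C>0$ depend only on $K$ and $\bar\varepsilon$ unless stated otherwise. Let $W$ be a Brownian motion in a filtration $(\mathcal F_t)$, and let
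$$X_t=X_0+\int_0^t\mu_u\,du+\int_0^t\sigma_u\,dW_u+J_t,\qquad \mathrm{IV}=\int_0^1\sigma_u^2\,du .$$
We observe $Y_1,\dots,Y_n$ under the following assumptions.

**(A1)** The processes $\mu$ and $\sigma$ are progressively measurable and bounded by $K$, and $\mathbb E|\sigma_t-\sigma_u|^2\le K^2|t-u|$. The process $J$ is adapted, right-continuous and piecewise constant, with at most $K$ jumps in expectation.

**(A2)** The clean observations are $Z_i=X_{i/n}+\nu\eta_i$. The $\eta_i$ are i.i.d. and independent of $\mathcal F_1$, with $\mathbb E|\eta_i|^{1/K}\le K$.

**(A3)** There are i.i.d. Bernoulli($\varepsilon$) flags $O_i$, independent of $\mathcal F_1$ and the noise, such that $Y_i=Z_i$ whenever $O_i=0$. The flagged observations are arbitrary random variables.

The noise may be asymmetric and need not have a mean. The outliers may depend on the whole path, the noise and the flags. We call them *non-anticipating* if $W$ remains a Brownian motion in the filtration generated by its own past and the observations made so far. Put
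$$s=n^{-1/2}+\nu,\qquad w=n^{-1/2}+\varepsilon,\qquad r=\sqrt{sw}.\tag{1}$$

**Theorem 2.1.** *For every $n$ and every estimator $T$, there is a model satisfying (A1)–(A3) under which*
$$\mathbb P\{|T-\mathrm{IV}|\ge cr\}\ge 3/8 .$$
*The model can be chosen with constant $\sigma\in[1,2]$, $X_0=\mu=J=0$ and standard normal noise. If $\nu\ge n^{-1/2}$, the outliers can be chosen non-anticipating.*

See Supplemental Section S1.2 for the proof.

Both restrictions on the outliers are needed. If $\varepsilon\ge1/2$, the observations can be an even mixture of two independent paths, and the volatility is not identifiable. If the outlier times could be chosen freely, the interval $[1-\varepsilon,1]$ could be erased together with its contribution to IV.

## 3. New Robust Estimation Method

The estimator first computes robust local levels and then forms a quadratic statistic from their differences. A single median over a long window would be too biased, since outliers can move it by a fraction of the path's range over that window. We therefore take medians of short blocks and trim less and less at the higher levels.

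Repeated aggregation goes back to the remedian of Rousseeuw and Bassett (1990), and the treatment of clustered errors follows an idea of Gács (1986). The last step combines the lag-one correction of Zhou (1996) with truncation as in Mancini (2009).

**Algorithm 3.1.** *Let $k=k(K,\bar\varepsilon)$ be a sufficiently large odd integer.*

1. *A level-$0$ block consists of $k$ consecutive observations. Its value is their median.*
2. *For $q\ge1$, a level-$q$ block consists of $m_q=2^{q+1}$ consecutive blocks of level $q-1$, called its children. Its value is the mean of their values after the largest and the smallest are deleted. It contains $n_q=k2^{q(q+3)/2}$ observations.*
3. *Let $\ell_0=knr^2$, and let $q^*$ be the largest $q$ with $n_q\le\ell_0$. Put $\ell=n_{q^*}\lceil\ell_0/n_{q^*}\rceil$, $\tau=\ell/n$ and $N=\lfloor n/\ell\rfloor$. If $N<4$, return $T=0$.*
4. *Split the first $N\ell$ observations into windows $j=0,\dots,N-1$ of length $\ell$. Let $A_j$ be the mean of the values of the level-$q^*$ blocks in window $j$.*
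5. *Let $U_j=A_{j+1}-A_j$, and let $[x]$ denote $x$ clipped to $[-\tau^{1/4},\tau^{1/4}]$. Return*
$$T=\sum_{j=0}^{N-2}[U_j]^2+2\sum_{j=0}^{N-3}[U_j][U_{j+1}].$$

**Theorem 3.2.** *Under (A1)–(A3), Algorithm 3.1 takes $O(n)$ operations and satisfies $\mathbb E|T-\mathrm{IV}|\le Cr$. Consequently, uniformly in $n$, $\varepsilon\le\bar\varepsilon$ and $\nu\le1$,*
$$\inf_T\ \sup_{\text{(A1)–(A3)}}\mathbb E|T-\mathrm{IV}|\ \asymp\ \sqrt{(n^{-1/2}+\nu)(n^{-1/2}+\varepsilon)} .$$

See Supplemental Section S1.3 for the proof. The model classes increase with $\varepsilon$ and $\nu$. Hence the algorithm may be run with upper bounds on these parameters, and it then attains the rate given by the bounds.

## 4. Exact Minimax Calibration of Geometric Brownian Motion

Let $X_t=X_0+\mu t+\sigma W_t$ be the logarithm of a GBM, with $|\mu|\le K$ and $\sigma\in[1/K,K]$. Assume standard normal noise and non-anticipating outliers. The known parameters $\varepsilon$ and $\nu$ may depend on $n$. With $\Phi$ denoting the standard normal distribution function, put
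$$b=\nu\,\Phi^{-1}\Big(\frac1{2(1-\varepsilon)}\Big)\asymp\varepsilon\nu .$$
This is Huber's maximal bias of the median of the contaminated noise. We assume
$$\varepsilon\nu\to0,\qquad \varepsilon^2\nu\sqrt n/\log n\to\infty.\tag{2}$$
For example, $\varepsilon$ may be fixed while $\nu=n^{-\beta}$ with $0<\beta<1/2$.

Following Huber (1968), we judge an estimator by the larger of its two one-sided error probabilities:
$$R_n(\hat\sigma;x)=\sup\ \max_{\pm}\ \mathbb P\big\{\pm(\hat\sigma-\sigma)>x\sqrt{\sigma b}\big\},\qquad x>0 .$$
The supremum runs over all the models just described.

The estimator uses the following functions. Choose $v_0\in(0,\pi/2)$ and set
$$f_0(v)=\operatorname{sign}(v)\tan\min(|v|,v_0).$$
Let $p$ be the probability density with $p'/p=-2f_0$. Let $\chi$ be a smooth even function supported in $(-v_0,v_0)$ and nonincreasing on $[0,\infty)$, with $\chi(0)=1$. Define
$$a(v)=\int_0^v\frac{\chi}{p},\qquad I_1=\int\chi,\qquad I_2=\int a^2p .$$

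**Algorithm 4.1.** *Choose odd integers $k_n$ with $\varepsilon^{-2}\log n\ll k_n\ll nb^2/\log n$, which is possible by (2).*

1. *Let $\hat X_t$ be the median of the last $k_n$ observations made by time $t$.*
2. *Put $t_0=\sqrt b$. Let $\tilde\sigma^2$ be the average of $(\hat X_{(j+1)b}-\hat X_{jb})^2/b$ over all $j\ge1$ with $(j+1)b\le t_0$.*
3. *Put $y=2/(xI_1)$ and $\rho=y\sqrt{b/\tilde\sigma}$. Starting from $m_{t_0}=\hat X_{t_0}$, solve*
$$\frac{dm_t}{dt}=\frac{\tilde\sigma}{\rho}f_0(V_t),\qquad V_t=\frac{\hat X_t-m_t}{\tilde\sigma\rho}.$$
4. *Return*
$$\hat\sigma^2=2\tilde\sigma^2\,\frac{\int_{t_0}^1a(V_t)f_0(V_t)\,dt}{\int_{t_0}^1a'(V_t)\,dt}.$$
*If a denominator vanishes, return $\hat\sigma=1$.*

**Theorem 4.2.** *In the GBM model of this section and under (2), for every $x>0$,*
$$\lim_{n\to\infty}\ \inf_{\hat\sigma}R_n(\hat\sigma;x)=\Phi(-\pi x^2/2).$$
*Algorithm 4.1 satisfies*
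$$\limsup_{n\to\infty} R_n(\hat\sigma;x)\le\Phi\big(-x^2I_1^2/(4\sqrt{I_2})\big),$$
*and $v_0,\chi$ can be chosen to make $I_1^2/\sqrt{I_2}$ arbitrarily close to $2\pi$.*

See Supplemental Section S1.4 for the proof. The tangent drift used there is that of Brownian motion conditioned to stay in a strip (Knight, 1969). Lifshits and Setterqvist (2015) showed that it gives the least energetic way to track a Brownian path causally within a fixed distance. Tangent scores also occur in Huber's (1964) solution for Kolmogorov neighborhoods. The new steps are to turn this tracking rule into a contamination and to construct an estimator that matches it.

## 5. Comparisons

Table 1 lists four special cases of Theorem 3.2. Its first column recovers the known rates for uncontaminated data.

| | $\varepsilon\lesssim n^{-1/2}$ | $\varepsilon>0$ fixed |
|---|---|---|
| $\nu\lesssim n^{-1/2}$ | $n^{-1/2}$ | $\sqrt\varepsilon\,n^{-1/4}$ |
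| $\nu>0$ fixed | $\sqrt\nu\,n^{-1/4}$ | $\sqrt{\varepsilon\nu}$ |

**Table 1.** Minimax rates for the integrated variance.

An informal calculation explains the second column. Outliers can shift a local level by about $\varepsilon s$. Increments over time spans of length $\tau$ then give a variance estimate with bias $\varepsilon s/\sqrt\tau$ and standard deviation $\sqrt\tau$. These are balanced at $\tau=\varepsilon s$.

Consider next the MDPD estimator with exponent $\alpha>0$, applied to the increments of a noiseless log-GBM. Suppose the outliers are remote from the path and from each other. Write $v$ for the ratio of the true variance to the fitted one. In the limit, the scale equation is
$$(1-\varepsilon)^2\,\frac{1+(\alpha-1)v}{(1+\alpha v)^{3/2}}=\frac{\alpha}{(1+\alpha)^{3/2}} .$$
The value $v=1$ is not a root for any $\varepsilon>0$. The root near $1$ overestimates $\sigma$ by the fraction $2\alpha(1+\alpha)\varepsilon/(2+\alpha^2)+O(\varepsilon^2)$. In the same setting, Algorithm 3.1 is consistent for every $\varepsilon<1/2$.

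Finally, Theorem 4.2 says that the smallest margin for which both one-sided errors can be held to a level $\beta<1/2$ is asymptotically
$$\sqrt{2\,\Phi^{-1}(1-\beta)\,\sigma b/\pi}.$$
For $\varepsilon=0.05$, $\nu=0.01\sigma$ and $\beta=0.025$, this expression is about $2.9\%$ of $\sigma$. It does not decrease with the sample size.

## 6. Conclusions

Under (A1)–(A3), outliers in the levels of a diffusion affect the minimax rate exactly as measurement noise does, and the two effects multiply. The rate is attained without iteration or a warmstart. For a GBM with Gaussian noise and non-anticipating outliers, the constant is also known under (2). We have not determined the constant for anticipating outliers or stochastic volatility, nor the cost of adapting to unknown $\varepsilon$ and $\nu$. The finite-sample performance of both algorithms remains to be studied.

## SUPPLEMENTARY MATERIALS

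## S1. Proofs

### S1.1. Two Auxiliary Results

The first lemma is standard (Chen et al., 2018). We write TV for total variation distance and KL for Kullback–Leibler divergence.

**Lemma S1.** *If $\varepsilon>0$ and $\mathrm{TV}(P,P')\le\varepsilon/(1-\varepsilon)$, there are distributions $Q,Q'$ with*
$$(1-\varepsilon)P+\varepsilon Q=(1-\varepsilon)P'+\varepsilon Q'.$$

*Proof.* Set $\varepsilon Q=(1-\varepsilon)(P'-P)_++\{\varepsilon-(1-\varepsilon)\mathrm{TV}(P,P')\}\,\mathcal N(0,1)$, and define $Q'$ symmetrically. ∎

**Lemma S2.** *Let $\lambda>0$, $0<\delta\le1/3$, $\theta=\delta/(1+\delta)$ and $f(v)=\lambda\tan(\lambda v)$. For $\vartheta\in\{0,\theta\}$, the equation*
$$dV=dB-(1-\vartheta)f(V)\,dt,\qquad V_0=0,$$
*has a unique strong solution, and $|V_t|<\pi/(2\lambda)$ for all $t$. Denote its law by $\mathbb P_\vartheta$ and put*
$$X^0_t=V_t+\int_0^tf(V_u)\,du,\qquad X^1_t=X^0_t+\delta V_t .$$

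*(i) $X^0$ is a Brownian motion under $\mathbb P_0$, and $X^1/(1+\delta)$ is one under $\mathbb P_\theta$. Moreover, $|X^1_t-X^0_t|\le\pi\delta/(2\lambda)$.*

*(ii) On $[0,t]$ we have $d\mathbb P_\theta/d\mathbb P_0=\exp\big(\theta\int_0^tf(V)\,dB-\tfrac12\theta^2\int_0^tf(V)^2du\big)$, with $B=X^0$.*

*(iii) Under $\mathbb P_0$, $\ \mathbb E\int_0^tf(V)^2du\le\lambda^2t$ and $\int_0^tf(V)^2du\le\lambda^2t+2\int_0^tf(V)\,dB$.*

*Proof.* The drift is locally Lipschitz, so a unique strong solution exists until the boundary is reached. Let $\varphi(v)=-\log\cos(\lambda v)\ge0$. Then $\varphi'=f$ and $\varphi''=\lambda^2+f^2$, so
$$d\varphi(V)=f(V)\,dB+\{\tfrac12\lambda^2-(\tfrac12-\vartheta)f(V)^2\}\,dt .$$
Stop when $\varphi(V)$ reaches a level $L$. Since $\vartheta\le1/4$, this happens before time $t$ with probability at most $\lambda^2t/(2L)$. Hence the boundary is never reached.

The same identity with $\vartheta=0$ gives (iii). Girsanov's theorem applies up to the stopping times, which tend to infinity under both laws, and this gives (ii). Part (i) follows from $(1+\delta)(1-\theta)=1$. ∎

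### S1.2. Proof of Theorem 2.1

Let $\delta=c_0r$ for a small absolute constant $c_0$, and put $\sigma_0=1$ and $\sigma_1=1+\delta$. Apply Lemma S2 on $[0,2]$ with $\lambda=1/(4\delta)$. Then $|X^1-X^0|\le2\pi\delta^2$ and $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\theta^2\lambda^2\le1/16$. By Pinsker's inequality, $\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)<0.18$.

We define two hypotheses $h\in\{0,1\}$. Draw $V$ from $\mathbb P_0$ if $h=0$ and from $\mathbb P_\theta$ if $h=1$. Let the true path $X$ agree with $X^h$ at time $0$ and at the times $(i-\frac12)/n$, $1\le i\le n+1$. Between these times, interpolate by independent Brownian bridges with volatility $\sigma_h$. Then $X$ is a Brownian motion with volatility $\sigma_h$.

Each observation time is the midpoint of its own bridge. Given $V$, the $Z_i$ are therefore independent with laws
$$P_i^h=\mathcal N\Big(\tfrac12\big(X^h_{(i-1/2)/n}+X^h_{(i+1/2)/n}\big),\ \frac{\sigma_h^2}{4n}+\nu^2\Big).$$
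The two means differ by at most $2\pi\delta^2$. The two variances are at least $s^2/8$ and differ by at most $\delta/n$. Since $n^2s^3\ge\sqrt n\ge1/w$,
$$\mathrm{KL}(P_i^0\|P_i^1)\le C\Big(\frac{\delta^4}{s^2}+\frac{\delta^2}{n^2s^4}\Big)\le Cc_0^2w^2.\tag{3}$$

*Case $\varepsilon\ge n^{-1/2}$.* Here $w\le2\varepsilon$, so (3) gives $\mathrm{TV}(P_i^0,P_i^1)\le\varepsilon$ for small $c_0$. Draw the flags independently of everything else. Under hypothesis $h$, draw each flagged observation independently from the corresponding distribution of Lemma S1, applied to $P_i^0$ and $P_i^1$. The conditional law of $Y$ given $V$ is then the same under both hypotheses. Hence the two laws of $Y$ are within total variation $0.18$.

*Case $\varepsilon<n^{-1/2}$.* Take $Y=Z$. By (3), the two conditional laws of $Y$ given $V$ have divergence at most $4Cc_0^2$. For small $c_0$, the two laws of $Y$ are within total variation $1/4$.

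In both cases the values of IV differ by at least $2\delta$. Thus any estimator errs by at least $\delta$, with probability at least $3/8$, under one of the hypotheses.

If $\nu\ge n^{-1/2}$, omit the bridges and take $X=X^h$ and $P_i^h=\mathcal N(X^h_{i/n},\nu^2)$. Inequality (3) still holds, because $\nu\ge s/2$. Since $V$ is a strong solution, the outlier at time $i/n$ depends only on the path up to that time and on independent randomization. It is therefore non-anticipating. ∎

### S1.3. Proof of Theorem 3.2

The operation count is clear, and the lower bound is Theorem 2.1. We prove the upper bound. Note that $kr^2\le\tau\le2kr^2$. If $N<4$, then $r\ge c$ and $\mathrm{IV}\le K^2$, so the claim holds. Assume $N\ge4$, and put $t_j=j\tau$.

Let $\mathcal A$ denote the map from the observations in a window to its value. It is monotone and translation equivariant, hence $1$-Lipschitz in the maximum norm. Changing the value of one level-$q$ block by $x$ changes $\mathcal A$ by at most
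$$\frac{n_q}{\ell}\,|x|\prod_{i\ge1}\frac{m_i}{m_i-2}\le\frac{4n_q}{\ell}\,|x|.\tag{4}$$
A superscript $\circ$ marks quantities computed from the data without outliers and jumps, $Z_i^\circ=X^\circ_{i/n}+\nu\eta_i$, where $X^\circ=X-J$. Write
$$\mathcal Q(x)=\sum_{j=0}^{N-2} x_j^2+2\sum_{j=0}^{N-3} x_jx_{j+1}.$$
With out-of-range entries set to zero, we have
$$|\mathcal Q(x)-\mathcal Q(z)|\le C\sum_j|x_j-z_j|\,\big(|z_{j-1}|+|z_j|+|z_{j+1}|\big)+C\sum_j|x_j-z_j|^2.\tag{5}$$

**Step 1: Choice of $k$.** Put $\kappa=(1/2-\bar\varepsilon)/2$ and $i_0=\lceil\kappa k\rceil$. Call a level-$0$ block *broken* if it has at least $(1/2-\kappa)k$ flags. Call a higher block broken if at least two of its children are broken. Let $p_q$ be the probability that a level-$q$ block is broken.

Hoeffding's inequality and a union bound give
$$p_0\le\min\{e^{-2\kappa^2k},\,2^k\varepsilon^{k/4}\}.$$
Use the second bound for $\varepsilon\le2^{-8}$ and the first otherwise. We can thus fix $k$ such that $p_0\le\varepsilon^9$ for all $\varepsilon\le\bar\varepsilon$, and also $i_0\ge5K$.

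We have $p_q\le2^{2q+1}p_{q-1}^2$. Hence $y_q=2^{2q+5}p_q$ satisfies $y_q\le y_{q-1}^2$, and $y_0\le\varepsilon^4$. It follows that
$$p_q\le\varepsilon^{4\cdot2^q}.\tag{6}$$
If $\varepsilon\le n^{-1/4}$, then $np_{q^*}\le1$. Otherwise $\ell_0\ge kn^{1/4}$, so $q^*\ge c\sqrt{\log n}-C$, and (6) gives $np_{q^*}\le C$. In either case the expected number of broken level-$q^*$ blocks is bounded.

For a level-$0$ block, let $\omega$ be the largest absolute value among the order statistics of the $\eta_i$ with ranks $i_0,\dots,k+1-i_0$. If $\omega>x$, at least $i_0$ of the $|\eta_i|$ exceed $x$. Therefore $\mathbb P(\omega>x)\le2^k(Kx^{-1/K})^{i_0}$, and $\mathbb E\omega^4\le C$.

**Step 2: The clean statistic.** Let $\mathcal G_j$ be generated by $\mathcal F_{t_j}$ and $\eta_1,\dots,\eta_{j\ell}$. Define
$$\bar A_j=\mathcal A\Big(\big(\sigma_{t_j}(W_{i/n}-W_{t_j})+\nu\eta_i\big)_{j\ell<i\le(j+1)\ell}\Big),\qquad \psi(v)=\mathbb E\,\mathcal A\big((vW_{i/n}+\nu\eta_i)_{i\le\ell}\big).$$
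By the Lipschitz property, (A1) and the Burkholder–Davis–Gundy inequality, $A_j^\circ-X^\circ_{t_j}-\bar A_j$ has $L^2$ norm at most $C\tau$ and $L^4$ norm at most $C\sqrt\tau$. Also,
$$|\psi(v)-\psi(v')|\le C\sqrt\tau\,|v-v'|.$$

The variable $e_j=\bar A_j-\psi(\sigma_{t_j})$ is $\mathcal G_{j+1}$-measurable and has mean zero given $\mathcal G_j$. To bound it, note that $\mathcal A((\nu\eta_i)_i)$ is a function of $\ell/k$ independent medians, each of $L^4$ norm at most $C\nu$. By (4) and Burkholder's inequality, its centered $L^4$ norm is at most $C\nu/\sqrt\ell$. This is at most $C\sqrt\tau$, because $\nu/\sqrt n\le\tau$. The Brownian part adds at most $C\sqrt\tau$, so $\|e_j\|_4\le C\sqrt\tau$.

Put $D_j=\int_{t_j}^{t_{j+1}}\sigma\,dW$, $d_j=D_j-e_j$ and $\tilde U_j=d_j+e_{j+1}$. Since $\|\psi(\sigma_{t_{j+1}})-\psi(\sigma_{t_j})\|_2\le C\tau$, we obtain
$$\|U_j^\circ-\tilde U_j\|_2\le C\tau,\qquad \|U^\circ_j\|_4+\|\tilde U_j\|_4\le C\sqrt\tau.\tag{7}$$
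Expanding gives
$$\tilde U_j^2+2\tilde U_j\tilde U_{j+1}=\big(d_j^2+2d_{j+1}e_{j+1}+e_{j+1}^2\big)+2\big(d_je_{j+1}+d_jd_{j+1}+d_je_{j+2}+e_{j+1}e_{j+2}\big).$$
Each of the last four products forms a martingale difference sequence with $L^2$ norms $O(\tau)$. Their sums over $j$ are therefore $O(\sqrt\tau)$ in $L^2$.

The first bracket sums to $\sum_j(d_j+e_j)^2=\sum_jD_j^2$, up to boundary terms that are $O(\tau)$ in $L^1$. The variables $D_j^2-\int_{t_j}^{t_{j+1}}\sigma^2$ are again martingale differences with $L^2$ norms $O(\tau)$. Hence $\mathbb E|\mathcal Q(\tilde U)-\mathrm{IV}|\le C\sqrt\tau$. By (5) and (7), the same bound holds for $\mathcal Q(U^\circ)$.

Clipping satisfies $|[x]-x|\le|x|^3/\sqrt\tau$ and $|[x]-x|^2\le x^4/\sqrt\tau$. Using (5) and (7) once more,
$$\mathbb E\,\big|\mathcal Q([U^\circ])-\mathrm{IV}\big|\le C\sqrt\tau.\tag{8}$$

**Step 3: The effect of outliers on one window.** For each block $B$, define a range $R_B$ and an indicator $I_B$ as follows.

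- At level $0$, $R_B$ is the distance between the order statistics of $Z^\circ$ with ranks $i_0$ and $k+1-i_0$. The indicator $I_B$ equals $1$ if $B$ contains a flag.
- At a higher level, $R_B$ is the range of the clean values of the children. The indicator $I_B$ equals $1$ if $B$ has a broken child.

At level $q$, the range $R_B$ is at most twice the sum of the oscillation of $X^\circ$ on $B$ and the largest $\nu\omega$ in $B$. Thus $\|R_B\|_4\le Cs\sqrt{n_q}$. The probabilities $\pi_q=\mathbb EI_B$ satisfy $\pi_0\le k\varepsilon$ and, by (6), $\pi_q\le m_q\varepsilon^{2^{q+1}}$ for $q\ge1$. Since $\varepsilon<1/2$,
$$\sum_q\pi_q\sqrt{n_q}\le C\varepsilon,\qquad\sum_qn_q\sqrt{\pi_q}\le C\sqrt\varepsilon.\tag{9}$$

Suppose that $J$ is constant on the window, and subtract that constant. Let $\Delta_B$ be the absolute change in the value of $B$ caused by the outliers. If a level-$0$ block is not broken, its median stays between the two order statistics above. Hence $\Delta_B\le R_BI_B$.

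If a higher block is not broken, first restore its unbroken children to their clean values. At most one child is then arbitrary, so the trimmed mean lies within the range of the clean values. This gives
$$\Delta_B\le\frac1{m_q-2}\sum_{B'\text{ unbroken child of }B}\Delta_{B'}+R_BI_B .$$
If no level-$q^*$ block of window $j$ is broken, iteration and (4) show that the outliers change $A_j$ by at most
$$H_j=4\sum_{q\le q^*}\ \sum_{B\text{ of level }q\text{ in window }j}\frac{n_q}{\ell}R_BI_B .$$

The $I_B$ are independent of $\mathcal F_1$ and $\eta$, and they are mutually independent within each level. By (9) and Minkowski's inequality,
$$\big\|\mathbb E[H_j\mid\mathcal F_1,\eta]\big\|_2\le Cs\varepsilon\le C\tau,\qquad \|H_j\|_2\le Cs\big(\varepsilon+\sqrt{\varepsilon/\ell}\big).$$
Moreover, $s^2\varepsilon/n\le s^2w^2n^{-1/2}\le r^5$, so $s^2\varepsilon/\ell\le C\tau^{3/2}$. Together with (7), this yields
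$$\mathbb E\big(H_j|U_i^\circ|\big)+\mathbb EH_j^2\le C\tau^{3/2}\quad\text{for all }i,j.\tag{10}$$

**Step 4: Conclusion.** Call $j$ exceptional if $J$ jumps in $(t_j,t_{j+2}]$, or if window $j$ or $j+1$ contains a broken level-$q^*$ block. By (A1) and Step 1, the expected number of exceptional indices is at most $C$.

Apply (5) with $x=[U]$ and $z=[U^\circ]$. Because of clipping, each exceptional index contributes at most $C\sqrt\tau$. Every other index satisfies $|x_j-z_j|\le H_j+H_{j+1}$. By (10), these indices contribute at most $CN\tau^{3/2}\le C\sqrt\tau$ in expectation. Combining this with (8) gives $\mathbb E|T-\mathrm{IV}|\le C\sqrt\tau\le Cr$. ∎

### S1.4. Proof of Theorem 4.2

**Lower bound.** Fix $x'>x$. Apply Lemma S2 on $[0,1]$ with $\delta=2x'\sqrt b$ and $\lambda=\pi\delta/(4b)$, so that $|X^1-X^0|\le2b$. Under hypothesis $h$, draw $V$ as in Section S1.2 and let $X=X^h$. Then
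$$\mathrm{TV}\big(\mathcal N(X^0_{i/n},\nu^2),\mathcal N(X^1_{i/n},\nu^2)\big)\le2\Phi(b/\nu)-1=\frac{\varepsilon}{1-\varepsilon}.$$
Lemma S1 supplies non-anticipating outliers for which the law of $Y$ given $V$ is the same under both hypotheses. The two error probabilities of any test therefore sum to at least $\mathbb E_0\min(1,L)$, where $L=d\mathbb P_\theta/d\mathbb P_0$.

By Lemma S2(ii) and the Dambis–Dubins–Schwarz theorem, $L=\exp(\beta_S-S/2)$. Here $\beta$ is a Brownian motion and $S=\theta^2\int_0^1f(V)^2dt$ is a stopping time for its filtration. Since $\theta\lambda\to\pi x'^2$ and $\theta\to0$, Lemma S2(iii) gives $\mathbb P_0(S>d^2)\to0$ for every $d>\pi x'^2$.

The process $\min\{1,\exp(\beta_u-u/2)\}$ is a bounded supermartingale. Optional stopping at $\min(S,d^2)$ gives
$$\mathbb E_0\min(1,L)\ge\mathbb E\min\{1,\exp(\beta_{d^2}-d^2/2)\}-o(1)=2\Phi(-d/2)-o(1).$$
Given an estimator, consider the test that chooses $h=1$ when $\hat\sigma>1+\delta/2$. For large $n$, each of its error probabilities is at most $R_n(\hat\sigma;x)$. Letting $d\downarrow\pi x'^2$ and then $x'\downarrow x$ proves the lower bound.

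**Upper bound.** It suffices to consider an arbitrary sequence of admissible models. Constants may now also depend on $x$, $v_0$ and $\chi$.

*Step 1: The running median and the pilot.* For $0<\xi\le1$, the event $\{O_i=0,\ \nu\eta_i\le(1+\xi)b\}$ has probability
$$(1-\varepsilon)\Phi\big((1+\xi)b/\nu\big)\ge\tfrac12+c\xi\varepsilon.$$
By Hoeffding's inequality, it holds for a majority of the indices in every run of $k_n$ observations, except with probability $n\exp(-c\xi^2\varepsilon^2k_n)$. This probability tends to zero if $\xi\to0$ slowly enough. The same argument applies to the lower tail.

The oscillation of $X$ over all intervals of length $k_n/n$ is $O_P(\sqrt{k_n\log n/n})=o_P(b)$. Hence, with probability tending to one,
$$\sup_{b\le t\le1}|\hat X_t-X_t|\le(1+o(1))\,b.\tag{11}$$
The pilot averages about $b^{-1/2}$ squared increments. Each increment is of order $\sqrt b$ and is perturbed by $O(b)$. Thus $\gamma=\sigma/\tilde\sigma\to1$ in probability.

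For the analysis, clip $\hat X_t$ so that (11) always holds, and clip $\tilde\sigma$ so that $|\gamma-1|$ is bounded by a deterministic null sequence. This preserves adaptedness and changes the estimator only on an event of vanishing probability. We argue conditionally on the information at time $t_0$.

*Step 2: Averaging.* Use the time variable $u=(t-t_0)/\rho^2$, which runs up to $M=(1-t_0)/\rho^2\to\infty$. Put $\tilde V=(X-m)/(\tilde\sigma\rho)$ and $g=V-\tilde V$. By (11),
$$|g|\le(1+o(1))\rho/y^2.$$
Since the outliers are non-anticipating, $V$ is adapted to a filtration in which the rescaled driving process $B$ is a Brownian motion. We have
$$d\tilde V=\gamma\,dB+\{\mu\rho/\tilde\sigma-f_0(V)\}\,du.\tag{12}$$
For large $|\tilde V|$, the drift points toward zero and is bounded away from zero. Itô's formula for $\cosh(c\tilde V)$, with small $c$, therefore gives $\sup_u\mathbb E|\tilde V_u|\le C$.

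Write $\langle\cdot\rangle$ for the time average over $[0,M]$. We claim that, for every bounded uniformly continuous $G$,
$$\langle G(\tilde V)\rangle\to\bar G:=\int Gp\quad\text{and}\quad\langle G(V)\rangle\to\bar G\quad\text{in probability}.\tag{13}$$
Define $F$ by $F(0)=0$ and $F'(v)=2p(v)^{-1}\int_{-\infty}^v(G-\bar G)p$. Then $\frac12F''-f_0F'=G-\bar G$. Both $F'$ and $F''$ are bounded, because $p$ has exponential tails and $f_0$ is bounded.

As $f_0$ is Lipschitz, (12) shows that the drift of $F(\tilde V)$ is $G(\tilde V)-\bar G+o(1)$, uniformly. After division by $M$, the martingale and boundary terms in Itô's formula vanish. This proves the first limit in (13), and the second follows from $g\to0$.

*Step 3: Expansion of the estimator.* By definition,
$$\frac{\hat\sigma^2-\sigma^2}{\tilde\sigma^2}=\frac{\langle2a(V)f_0(V)-\gamma^2a'(V)\rangle}{\langle a'(V)\rangle}.\tag{14}$$
By (13), the denominator tends to $I_1$. The function $a$ is smooth and bounded with bounded derivatives. It satisfies
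$$2a'f_0-a''=-\chi'/p .$$
Taylor expansion of $a$ and $a'$ shows that the numerator of (14) equals
$$\big\langle2a(\tilde V)f_0(V)-\gamma^2a'(\tilde V)\big\rangle-\big\langle g\,(\chi'/p)(V)\big\rangle+o(\rho).\tag{15}$$
Since $\int|\chi'|=2$, (13) bounds the absolute value of the second average by $(2+o_P(1))\rho/y^2$.

For the first average, apply Itô's formula to an antiderivative of $a$, which grows at most linearly. By (12), that average equals
$$\frac{2\gamma}{M}\int_0^Ma(\tilde V)\,dB+\frac{2\mu\rho}{\tilde\sigma}\langle a(\tilde V)\rangle+O_P(1/M).$$
The middle term is $o_P(\rho)$, because $a$ is odd and $p$ is even. By (13) and the martingale central limit theorem, the first term is $2\rho\sqrt{I_2}\,\zeta_n$, where $\zeta_n$ converges in distribution to $\mathcal N(0,1)$.

Substituting into (14), and using $\rho=y\sqrt{b/\tilde\sigma}$ and $\gamma\to1$, we obtain
$$\left|\frac{\hat\sigma-\sigma}{\sqrt{\sigma b}}-\frac{y\sqrt{I_2}}{I_1}\,\zeta_n\right|\le\frac1{yI_1}+o_P(1)=\frac x2+o_P(1).$$
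Each one-sided error probability therefore has limit superior at most
$$\Phi\Big(-\frac{xI_1}{2y\sqrt{I_2}}\Big)=\Phi\Big(-\frac{x^2I_1^2}{4\sqrt{I_2}}\Big).$$

*Step 4: The constant.* On $[-v_0,v_0]$ we have $p(v)=\cos^2(v)/z_0$, where $z_0=v_0+\cot v_0$. Hence $|a|\le z_0|f_0|$. Integration by parts gives
$$\int f_0^2p=\tfrac12\int f_0'p=v_0/z_0,$$
so $I_2\le z_0v_0$. We can choose $\chi$ with $I_1$ arbitrarily close to $2v_0$. As $v_0\uparrow\pi/2$,
$$\frac{4v_0^2}{\sqrt{z_0v_0}}\to2\pi .$$
The upper bound thus approaches $\Phi(-\pi x^2/2)$, which matches the lower bound. ∎
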